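# Speed-Optimal Induction by Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nielsen and Wofsey proved that finitely many conjectures about the limiting relative frequency of a binary sequence can be extended to a speed-optimal, convergent inductive method exactly when they are dynamically coherent. This paper gives a shorter proof from the definitions. A single recursion, which takes medians of three numbers, produces the extension. In the other direction, any convergent extension of incoherent conjectures is made faster by replacing one of its values with a constant chosen in advance. The same argument shows that a convergent method can be dynamically coherent at every string without being speed-optimal.

**Keywords.** Dynamic coherence; induction; limiting relative frequencies; medians; Reichenbach; speed-optimality

## 1. Introduction

For Reichenbach, an inductive method earns its place by converging to the limiting relative frequency of an outcome whenever there is such a limit.[1] The familiar difficulty is that a method can pass this test whatever it says about the first million observations.[2]

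Juhl (1994) proposed a harder test. A convergent method should also be *speed-optimal*: no rival should settle near the truth sometimes sooner and never later. He showed that Reichenbach's straight rule passes, and he asked whether the test excludes any short-run behavior.

Nielsen and Wofsey (2019) gave a complete answer. The finite patterns of conjecture compatible with speed-optimality are the *dynamically coherent* ones, in which a conjecture that is sure to be followed by another lies within the range of its possible successors. Their proof, the only earlier one I know, has three stages. It characterizes speed-optimality by a property called rigidity. It then treats conjectures prescribed on all strings up to a given length. Finally, it reduces the general problem to that case by filling in missing conjectures one at a time. The first and third stages each require a case analysis.

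The purpose of this paper is to prove the same theorem directly. The main new ingredient is a formula that turns *any* finite set of conjectures into a speed-optimal method. Coherence is needed only to check that the formula leaves the given conjectures unchanged.

Section 2 fixes notation. Section 3 gives a test for the failure of speed-optimality. Section 4 presents the formula and the theorem. Section 5 compares the two proofs and answers a question that Nielsen and Wofsey raise, and Section 6 concludes. The proofs are collected in the Appendix and rely on no result from the literature.

## 2. Mathematical Preliminaries

Write $\mathcal S$ for the set of finite binary *strings*, including the empty string $\varnothing$, and $|s|$ for the length of $s$. The *children* of $s$ are $s0$ and $s1$. We write $s\sqsubseteq t$ when $t$ extends $s$, and $s\sqsubset t$ when it does so strictly. The first $n\ge 0$ terms of an infinite binary sequence $\sigma$ form the string $\sigma^n$.

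The set $\mathcal C_{\rm conv}$ consists of the sequences $\sigma$ for which
$$\ell(\sigma)=\lim_{n\to\infty}\frac{\sigma_1+\dots+\sigma_n}{n}$$
exists. An *inductive method* is any function $\phi:\mathcal S\to[0,1]$. It is *convergent* if $\phi(\sigma^n)\to\ell(\sigma)$ for every $\sigma\in\mathcal C_{\rm conv}$. The *straight rule*, which conjectures the observed frequency of 1s, is convergent, and it remains so if it ignores a fixed number of initial observations.

We need two facts about real numbers. First, for every $z$,
$$|c-z|<\max(|x-z|,|y-z|)\quad\text{if $c$ lies strictly between $x$ and $y$.}\tag{1}$$
Second, the median $\operatorname{med}(x,y,z)$ lies weakly between any two of its three arguments.

## 3. Speed-Optimality

Let $\phi$ and $\psi$ be convergent methods. Say that $\phi$ *beats* $\psi$ if, for some $\sigma\in\mathcal C_{\rm conv}$, $\epsilon>0$ and $m\geq 0$,
$$|\phi(\sigma^n)-\ell(\sigma)|\le\epsilon<|\psi(\sigma^m)-\ell(\sigma)|\quad\text{for all }n\ge m.$$
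Two methods may beat each other. We call $\psi$ *faster* than $\phi$ if $\psi$ beats $\phi$ and $\phi$ does not beat $\psi$. A convergent method is *speed-optimal* if no convergent method is faster.

Following Nielsen and Wofsey, we keep track of the worst error from time $m$ onward:
$$E_\phi(\sigma,m)=\sup_{n\ge m}|\phi(\sigma^n)-\ell(\sigma)|.$$
In this notation the definition reads
$$\phi\text{ beats }\psi\iff E_\phi(\sigma,m)<|\psi(\sigma^m)-\ell(\sigma)|\ \text{ for some }\sigma\in\mathcal C_{\rm conv},\ m\ge0.\tag{2}$$

Given $\phi$ and a number $c$, call a string $s$ *slack for $c$* if
$$|c-\ell(\sigma)|<E_\phi(\sigma,|s|)\quad\text{for every }\sigma\in\mathcal C_{\rm conv}\text{ extending }s.$$
At such a string, $c$ is sure to be more accurate than some present or future conjecture of $\phi$. So nothing is lost by conjecturing $c$ there. At a slack string with a child that is not slack, something is gained as well, and this gives our first lemma.

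**Lemma 1.** *If a convergent method has a string that is slack for some $c\in(0,1)$, then it is not speed-optimal.*

## 4. Dynamic Coherence

Short-run behavior is represented by a *partial inductive method*, a function $f:A\to[0,1]$ on a finite set $A\subseteq\mathcal S$. Fix $N$ such that no member of $A$ is longer than $N$.

The set $A$ *covers* $s\in A$ if, for every $v\sqsupseteq s$ of length $N$, some $t\in A$ satisfies $s\sqsubset t\sqsubseteq v$. Let $c_A(s)$ be the set of $\sqsubseteq$-minimal strict extensions of $s$ in $A$. Thus $A$ covers $s$ just when every infinite sequence extending $s$ extends a member of $c_A(s)$, a condition that does not depend on $N$. We call $f$ *dynamically coherent* if
$$\min_{t\in c_A(s)}f(t)\le f(s)\le\max_{t\in c_A(s)}f(t)$$
whenever $s\in A$ is covered by $A$.

An obvious way to fill the gaps in $f$ is to repeat the latest prescribed conjecture. Accordingly, let $g(t)=f(s)$, where $s$ is the longest member of $A$ with $s\sqsubseteq t$, and let $g(t)=0$ if there is none. The trouble is that $g(t)$ may fall outside the range of the next two possible conjectures. A median moves it back into that range. Define
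$$
\phi_f(t)=
\begin{cases}
\operatorname{med}\big(g(t),\,\phi_f(t0),\,\phi_f(t1)\big) & \text{if }|t|\le N,\\[6pt]
\dfrac{t_{N+1}+\dots+t_{|t|}}{|t|-N} & \text{if }|t|>N.
\end{cases}\tag{3}
$$
The second line is the straight rule, restarted after time $N$. The first line determines the remaining values by recursion from length $N$ down to length $0$.

**Example 1.** Let $f$ take the values $0.5,\ 0.1,\ 0.3,\ 0.8$ at $\varnothing,\ 00,\ 01,\ 1$ respectively, and let $N=2$. The repeated conjecture $g(0)=0.5$ exceeds both of its successors, and (3) corrects it to $\phi_f(0)=\operatorname{med}(0.5,0.1,0.3)=0.3$. The prescribed value at the empty string survives, since $\phi_f(\varnothing)=\operatorname{med}(0.5,0.3,0.8)=0.5$.

**Lemma 2.** *For every partial inductive method $f$, the method $\phi_f$ is convergent and speed-optimal.*

Once we check that coherent prescribed values always survive, and that incoherent ones always create a slack string, we have the main result.

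**Theorem** (Nielsen and Wofsey, 2019, Theorem 2). *For any finite $A\subseteq\mathcal S$ and any $f:A\to[0,1]$, the following are equivalent:*

*(a) $f$ is dynamically coherent;*

*(b) some speed-optimal, convergent inductive method agrees with $f$ on $A$.*

## 5. Discussion

Two ideas in the proof come from Nielsen and Wofsey. One is to establish optimality by following monotone conjectures along sequences that end in all 0s or all 1s, with a frequency rule restarted at a finite horizon. They do this in their Lemma 1, which is related to Juhl's result that monotonic convergent methods are speed-optimal. The other is to improve a method at a single string, located where a certain property is about to fail. They do this in their Theorem 1.

There are two simplifications. First, formula (3) replaces their two successive extensions.[3] Their Lemma 2 inserts one string at a time and must preserve coherence at each insertion. Its cases depend on whether the new string is covered, whether its parent is covered, and on which sides of the parent two witnesses to coherence lie. With medians, each value automatically lies between those of its children, and there are no intermediate domains to track.

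Second, slackness compares errors with one fixed number. Their argument compares intersections of intervals and chooses the replacement conjecture in three cases. Here the replacement is always $c$, and one chain of inequalities shows that it is an improvement. The characterization by rigidity is no longer needed, although it follows at once.[4]

Lemma 1 has a further use. Call a total method *dynamically coherent* if its value at each string lies weakly between its values at the two children. Nielsen and Wofsey (2019, Sections 4 and 5) ask whether every convergent method of this kind is speed-optimal. The answer is no.

**Example 2.** Fix a sequence $\tau\notin\mathcal C_{\rm conv}$, and set $\phi(\tau^n)=1$ for all $n$. Write any other string as $vw$, where $v$ is its shortest initial segment that is not an initial segment of $\tau$. Set $\phi(vw)=k/(|w|+1)$, where $k$ is the number of 1s in $w$.

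Every $\sigma\in\mathcal C_{\rm conv}$ departs from $\tau$ at some finite time, so $\phi$ is convergent. It is also coherent: each $\tau^n$ has a child with the same value, and $\phi(t0)\le\phi(t)\le\phi(t1)$ at all other strings $t$. But along every $\sigma\in\mathcal C_{\rm conv}$ the method conjectures 1 at the start and 0 at the moment of departure. By (1), the empty string is slack for $1/2$, so $\phi$ is not speed-optimal.

## 6. Conclusion

The equivalence between short-run coherence and speed-optimal extendability rests on two elementary operations. Taking medians extends any coherent finite set of conjectures, and substituting a constant at one string improves any convergent extension of an incoherent set. For total methods, coherence and convergence do not suffice, because coherence can be maintained along a sequence that has no limiting frequency and so plays no part in comparisons of speed.

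## Appendix

### Proof of Lemma 1

Let $\phi$ be convergent and let $s$ be slack for $c$. The sequence $s000\ldots$ has limiting frequency 0. Along it $E_\phi$ tends to 0, while $|c-0|>0$, so some string $s0\ldots0$ is not slack. Hence there is a slack string $u$ whose child $u0$ is not slack. Let $\psi$ agree with $\phi$ except that $\psi(u)=c$. Then $\psi$ is convergent.

For all $\sigma\in\mathcal C_{\rm conv}$ and all $m$ we have $|\psi(\sigma^m)-\ell(\sigma)|\le E_\phi(\sigma,m)$. This holds by slackness if $\sigma^m=u$, and trivially otherwise. By (2), $\phi$ does not beat $\psi$.

Now put $m=|u|$. Since $u0$ is not slack and $u$ is, some $\sigma\in\mathcal C_{\rm conv}$ extending $u0$ satisfies
$$E_\phi(\sigma,m+1)\le|c-\ell(\sigma)|<E_\phi(\sigma,m).$$
The two suprema differ, so the larger is attained at time $m$. Therefore
$$E_\psi(\sigma,m)=|c-\ell(\sigma)|<|\phi(u)-\ell(\sigma)|.$$
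By (2), $\psi$ beats $\phi$. So $\psi$ is faster than $\phi$. $\square$

### Proof of Lemma 2

Write $\phi=\phi_f$. It is convergent by the second line of (3).

Every string $t$ has a child at which $\phi$ is at most $\phi(t)$. For $|t|\le N$ this is a property of the median, and for $|t|>N$ the child $t0$ will do. Starting from any string $s$ and following these children, we obtain a sequence $\sigma$ that ends in 0s and along which $\phi$ is nonincreasing from $s$ onward. Thus $\ell(\sigma)=0$ and $E_\phi(\sigma,|s|)=\phi(s)$. By (2), $\phi$ beats every convergent $\psi$ with $\psi(s)>\phi(s)$.

Symmetrically, $s$ extends to a sequence $\sigma$ that ends in 1s and has $E_\phi(\sigma,|s|)=1-\phi(s)$. So $\phi$ beats every convergent $\psi$ with $\psi(s)<\phi(s)$. Hence $\phi$ beats every other convergent method, and none is faster. $\square$

### Proof of the Theorem

*(a) implies (b).* By Lemma 2 it suffices to show that $\phi=\phi_f$ agrees with $f$ on $A$. Let $s\in A$, and assume by downward induction on length that they agree on all longer members of $A$.

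There is a string $u\sqsupset s$ of length at most $N+1$ such that $\phi(u)\le f(s)$ and no member of $A$ lies strictly between $s$ and $u$. Indeed, if $A$ covers $s$, then coherence supplies $u\in c_A(s)$ with $\phi(u)=f(u)\le f(s)$. Otherwise, let $v$ be a string of length $N$ witnessing that $s$ is not covered, and take $u=v0$, for which $\phi(u)=0$.

Every $t$ with $s\sqsubseteq t\sqsubset u$ has $|t|\le N$ and $g(t)=f(s)$, so
$$\phi(t)=\operatorname{med}\big(f(s),\phi(t0),\phi(t1)\big).$$
This is at most $f(s)$ as soon as one of $\phi(t0)$ and $\phi(t1)$ is. The inequality $\phi\le f(s)$ therefore passes from $u$ back along the path to $s$, giving $\phi(s)\le f(s)$. The same argument with the inequalities reversed, and $v1$ in place of $v0$, gives $\phi(s)\ge f(s)$.

*(b) implies (a).* Suppose that coherence fails at $s$. Then $A$ covers $s$, and the finitely many values $f(t)$ with $t\in c_A(s)$ lie strictly on one side of $f(s)$. Choose $c$ strictly between $f(s)$ and the nearest of them. Then $c\in(0,1)$.

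Let $\phi$ be any convergent extension of $f$. Each $\sigma\in\mathcal C_{\rm conv}$ extending $s$ extends some $t\in c_A(s)$, so (1) gives
$$|c-\ell(\sigma)|<\max\big(|\phi(s)-\ell(\sigma)|,\,|\phi(t)-\ell(\sigma)|\big)\le E_\phi(\sigma,|s|).$$
Thus $s$ is slack for $c$, and by Lemma 1, $\phi$ is not speed-optimal. $\square$

## Notes

[1] Reichenbach (1938, 1949).

[2] Salmon (1966).

[3] Recursion by medians is a familiar device elsewhere. The backward recursion for Dynkin's stopping games takes the median of two payoffs and a continuation value (see Neveu, 1975), and medians are propagated up trees in work on dynamic programming (for example, Gupta et al., 2023).

[4] Nielsen and Wofsey call $\phi$ *rigid* if, for each $s$, the only $x\in[0,1]$ satisfying $|x-\ell(\sigma)|\le E_\phi(\sigma,|s|)$ for all $\sigma\in\mathcal C_{\rm conv}$ extending $s$ is $x=\phi(s)$. Their Theorem 1 says that rigidity and speed-optimality coincide for convergent methods. By (2), a rigid convergent method beats every other convergent method. Conversely, if some $x\ne\phi(s)$ satisfies the inequalities, then $s$ is slack for $(x+\phi(s))/2$ by (1), and Lemma 1 applies.
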